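# INEQUALITIES FOR QUANTILE SEPARATION: MONOTONICITY IS COMPLETE WITHOUT V-STRUCTURES, AND ONE V-STRUCTURE SUFFICES FOR UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Pairwise Average Separation Score (PASS) orders variables by their conditional uncertainty. Its identification guarantee depends on measurement units and rests on one inequality: conditioning cannot increase the score. We ask which further relations among population scores a stronger guarantee could use. On a graph without v-structures there are none. At a fixed exponent, every positive table of scores that decreases strictly under conditioning, except where d-separation forces a tie, is produced exactly by a smooth additive-noise model with errors that are i.i.d. up to scale. On these graphs, no unit-free rule based on the table can safely orient any edge. One v-structure can change the answer completely. On a family of polytrees with a single collider, the normalized second differences of the scores are, up to closure, exactly the quantum correlations of a Bell experiment. By MIP\* = RE, the validity of a linear score inequality on this family is undecidable. Both characterizations, and this undecidability, also hold for expected conditional variance.

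## 1 INTRODUCTION

A causal order can be identified by comparing how uncertain each variable remains after conditioning on others. This principle began with linear models (Peters & Bühlmann, 2014; Ghoshal & Honorio, 2018). It now covers nonparametric variances, Bregman information and entropy (Gao et al., 2020; Rajendran et al., 2021; Feigenbaum et al., 2024).

Anonymous (2027), hereafter QS, applies it to general structural causal models (SCMs) through PASS. The argument combines d-separation with the monotonicity of PASS, and assumes that parent-conditioned scores do not decrease along edges. This assumption changes with the units of measurement, which QS names as a limitation. Additive-noise models (ANMs) are generically identifiable in any units (Hoyer et al., 2008), so one might expect their scores to obey further relations that remove the limitation.

We study the set of score tables that a directed acyclic graph (DAG) can produce. This set limits every identification argument that reads only the scores.

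We prove three results.

- **Exact realization without v-structures.** At a fixed exponent, positivity, monotonicity and d-separation are the only constraints if and only if the DAG has no v-structure. On such DAGs, additive noise adds no constraint, and scale sensitivity cannot be removed.
- **Quantum correlations from one v-structure.** On an explicit family of fully observed polytrees, the normalized second differences of PASS have the same closure as the bipartite quantum correlations. ANMs with i.i.d. errors that meet the distributional assumptions of QS already give this closure.
- **Undecidability.** On that family, no algorithm decides whether a linear score inequality is valid. Nor can one decide whether changing one inequality of the QS condition by a linear term preserves ordering recovery.

## 2 Related Work

**Uncertainty-based causal discovery.** The works above give sufficient conditions for ordering. Shah et al. (2026) give examples in which sink removal fails for a linear-prediction risk. Unit-free criteria based on normalized regression errors rely on further assumptions about the mechanisms or the data generator (Blöbaum et al., 2018; Reisach et al., 2023). The classical obstruction to unit-free identification is the linear Gaussian model. On a complete DAG with $p$ nodes, its tables have $p(p+1)/2$ parameters among $p2^{p-1}$ entries, so it leaves generic identification open. We show that the obstruction is present at every admissible table.

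**Constraints on information measures.** Secret sharing realizes any monotone access structure (Ito et al., 1989), and Alhejji & Smith (2018) use it to characterize monotone entropic formulas. Our realization must also respect a graph, have additive errors and attain prescribed values exactly. It uses a vertex-cut analogue of the Benaloh–Rudich connectivity scheme (see Beimel, 2011). For Shannon entropy, implication problems with general conditional-independence premises are undecidable (Kühne & Yashfe, 2022; Li, 2023). Our only premise is the Markov property of a polytree.

**Bell correlations and causal models.** Classical hidden-variable models cannot reproduce Bell-violating outcome probabilities without fine-tuning (Wood & Spekkens, 2015). Here every variable is classical and observed, and the quantum set appears in the scores. We use the standard correspondence between projections and Gaussian conditional expectations (Janson, 1997). Undecidability then follows from the theorem of Ji et al. (2020).

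## 3 Structural Causal Models and Score Tables

An SCM on a DAG $G=(V,E)$ has assignments $X_j=m_j(X_{\mathrm{Pa}(j)},\varepsilon_j)$ with independent errors. A *v-structure* is a triple $a\to c\leftarrow b$ with $a$ and $b$ nonadjacent.

Fix $0<\beta\le2$. All variables are assumed to have finite $\beta$th moments. PASS is

$$S_\beta(Y\mid Z)=\mathbb E|Y-Y'|^\beta,$$

where $Y'$ is a conditionally independent copy of $Y$ given $Z$. Equivalently, it averages the $\beta$th power of the gap between conditional quantiles at two independent uniform levels. QS uses $\beta\le1$, and $S_2$ is twice the expected conditional variance.

The *score table* lists $S_\beta(j\mid A):=S_\beta(X_j\mid X_A)$ for all $j\in V$ and $A\subseteq V\setminus\{j\}$. Multiplying $X_j$ by $\lambda>0$ multiplies row $j$ by $\lambda^\beta$ and leaves the other rows unchanged.

We use two results of QS, both for $\beta\le1$. First, $S_\beta(j\mid A)\ge S_\beta(j\mid A\cup\{k\})$, with equality exactly when $X_j\perp X_k\mid X_A$ (QS, Proposition 4.1). Second, suppose the SCM is faithful and

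$$S_\beta(u\mid \mathrm{Pa}(u))\le S_\beta(v\mid \mathrm{Pa}(v))\quad\text{for every edge }u\to v. \tag{1}$$

Then *sink removal* returns a topological order (QS, Corollary 5.1). This procedure repeatedly deletes a maximizer of $S_\beta(j\mid R\setminus\{j\})$ from the remaining set $R$, and outputs the deleted nodes in reverse.

A *regular ANM* is a faithful model

$$X_j=f_j(X_{\mathrm{Pa}(j)})+\lambda_j\varepsilon_j,\qquad \lambda_j>0,$$

with bounded $C^\infty$ mechanisms and i.i.d. $\varepsilon_j$ drawn from a finite Gaussian mixture. It has a positive density and all moments, so it meets the moment and distributional regularity conditions in Section 6.3 of QS. If the $\lambda_j$ are equal, its errors are i.i.d. and (1) holds with equality.

## 4 Score Tables Without V-Structures

### 4.1 Exact Realization

Call a table $s$ of positive numbers *$G$-admissible* if, for all distinct $j,k\notin A$,

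$$s(j\mid A)\ge s(j\mid A\cup\{k\}),$$

with equality exactly when $A$ d-separates $j$ and $k$. For $\beta\le1$, every faithful SCM with positive scores has an admissible table. The next theorem determines when the converse holds. Write $c_\beta=\mathbb E|N(0,2)|^\beta$.

**Theorem 4.1 (Exact realization).** *Fix $0<\beta\le2$ and a DAG $G$. The following are equivalent.*

*(i) $G$ has no v-structure.*

*(ii) Every $G$-admissible table $s$ is the score table of a regular ANM on $G$.*

*(iii) Every $G$-admissible table is the score table of an SCM on $G$.*

*Under (i), given $\eta>0$ and finitely many other exponents $\gamma\in(0,2]$, the ANM can be chosen so that every $S_\gamma(j\mid A)$ is within $\eta$ of $c_\gamma\{s(j\mid A)/c_\beta\}^{\gamma/\beta}$.*

Complete DAGs and rooted trees satisfy (i). For such graphs, the closure of the set of score tables is the polyhedral cone given by nonnegativity, monotonicity and the d-separation equalities. Indeed, adding any positive multiple of an admissible table to a point of this cone makes it admissible. Linear programming therefore decides which linear score inequalities are valid.

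### 4.2 Scale Dependence

Admissibility depends only on the Markov equivalence class. Thus one table is produced by ANMs with every orientation in the class.

**Corollary 4.1 (No unit-free orientation).** *Fix $0<\beta\le1$. Consider any faithful SCM with positive scores on a DAG $G$ without v-structures. Every DAG Markov equivalent to $G$ carries a regular ANM with i.i.d. errors that, after a change of units, has exactly the same score table.*

*Consequently, let a rule read only this table, be invariant to units, and either orient each edge or abstain. If it never misorients an edge of a regular ANM with i.i.d. errors, then it abstains on every edge of the given SCM.*

Each competing ANM satisfies (1) in its own units. By the last part of Theorem 4.1, the competing ANMs can also be made to agree with one another, to any fixed precision, at finitely many further exponents. The proofs are in Appendix B.

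## 5 Score Tables With One V-Structure

### 5.1 PASS and Quantum Correlations

For $m,d\ge2$, let $G_{m,d}$ consist of $a\to c\leftarrow b$ and two sets of leaves,

$$\mathsf A=\{a_0\}\cup\{a_{x,k}\},\qquad \mathsf B=\{b_0\}\cup\{b_{y,l}\},\qquad 1\le x,y\le m,\quad 1\le k,l<d.$$

Each leaf in $\mathsf A$ has the single parent $a$, and each leaf in $\mathsf B$ has the single parent $b$. For $A\subseteq\mathsf A$ and $B\subseteq\mathsf B$, define

$$I(A,B)=S_\beta(c\mid A)+S_\beta(c\mid B)-S_\beta(c\mid\varnothing)-S_\beta(c\mid A\cup B).$$

This is the reduction in PASS that the two sets achieve together, beyond their separate reductions.

Put $A_{x,k}=\{a_{x,1},\dots,a_{x,k}\}$ for $0\le k<d$, and $A_{x,d}=\mathsf A$. Define $B_{y,l}$ likewise. For $1\le k,l\le d$, the second differences are

$$J(k,l\mid x,y)=I(A_{x,k},B_{y,l})-I(A_{x,k-1},B_{y,l})-I(A_{x,k},B_{y,l-1})+I(A_{x,k-1},B_{y,l-1}).$$

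The set $\mathcal Q_{m,d}$ of *quantum correlations* is the closure of the set of arrays

$$q(k,l\mid x,y)=\langle\psi,(\Pi_{x,k}\otimes\Pi'_{y,l})\psi\rangle. \tag{2}$$

Here $\psi$ is a unit vector in a tensor product of two finite-dimensional complex Hilbert spaces. For each $x$, the $\Pi_{x,k}$ are $d$ orthogonal projections summing to the identity, and likewise the $\Pi'_{y,l}$ for each $y$.

**Theorem 5.1 (Quantum characterization).** *Fix $0<\beta\le2$ and $m,d\ge2$.*

*(i) Every SCM on $G_{m,d}$ has $I(\mathsf A,\mathsf B)\ge0$ and $J=I(\mathsf A,\mathsf B)\,q$ for some $q\in\mathcal Q_{m,d}$.*

*(ii) The arrays $J/I(\mathsf A,\mathsf B)$ of regular ANMs on $G_{m,d}$ with i.i.d. errors and $I(\mathsf A,\mathsf B)>0$ are dense in $\mathcal Q_{m,d}$.*

Every sharp linear bound on quantum correlations is therefore a sharp inequality for PASS.

**Example 5.1 (A sharp inequality on nine nodes).** Take $m=d=2$, and write $a_x=a_{x,1}$ and $b_y=b_{y,1}$. Tsirelson's (1980) bound, in the form of Clauser & Horne (1974), becomes

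$$I(a_1,b_1)+I(a_1,b_2)+I(a_2,b_1)-I(a_2,b_2)-I(a_1,\mathsf B)-I(\mathsf A,b_1)\le\frac{\sqrt2-1}{2}\,I(\mathsf A,\mathsf B).$$

A simple SCM attains it. Let $X_a,X_b$ be independent uniform angles, copied by $a_0,b_0$. Set $X_{a_x}=\cos(X_a-\alpha_x)$ and $X_{b_y}=\cos(X_b-\alpha'_y)$. Let $X_c$ be Bernoulli with conditional mean $\{1+\cos(X_a-X_b)\}/2$. Then

$$\mathbb E[\cos(X_a-X_b)\mid X_{a_x},X_{b_y}]=X_{a_x}X_{b_y}\cos(\alpha_x-\alpha'_y).$$

For every $\beta$, we obtain $I(a_x,b_y)=\frac18\cos^2(\alpha_x-\alpha'_y)$. Similarly, $I(a_1,\mathsf B)=I(\mathsf A,b_1)=\frac18$ and $I(\mathsf A,\mathsf B)=\frac14$. Equality holds at $\alpha=(0,\pi/4)$ and $\alpha'=(\pi/8,-\pi/8)$.

### 5.2 Undecidability of Inequalities and Ordering Conditions

An *instance* consists of $m$, $d$ and a rational linear combination $L$ of the scores $S_\beta(c\mid\cdot)$ on $G_{m,d}$. It is *valid* if $L\le0$ for every SCM on that graph.

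**Theorem 5.2 (Undecidable inequalities).** *For each fixed $0<\beta\le2$, the set of valid instances is not recursively enumerable, and hence is undecidable. The same holds if validity is required only for regular ANMs with i.i.d. errors.*

Thus no effective proof system derives exactly the valid inequalities. This also limits the search for other identifying conditions. Let condition $(1_L)$ be (1) with the inequality for $a\to c$ replaced by

$$S_\beta(a\mid\varnothing)\le S_\beta(c\mid\{a,b\})+L.$$

**Corollary 5.1 (Undecidable ordering conditions).** *Fix $0<\beta\le1$. No algorithm decides, given an instance, whether population sink removal returns a topological order for every faithful SCM on $G_{m,d}$ satisfying $(1_L)$.*

The proofs are in Appendix C.

## 6 Conclusion

Without v-structures, the monotonicity used by QS exhausts the constraints on PASS at a fixed exponent, and dependence on units is unavoidable. On polytrees with one v-structure, further constraints exist but cannot all be listed effectively. These are population statements. The regular ANMs encode information at fine scales, and we give no uniform bound on their derivatives. Undecidability concerns graphs of growing size. It remains open whether Corollary 4.1 extends to the reversible edges of every DAG.

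## AI USE STATEMENT

An AI system wrote this paper and its proofs. They have not been machine-verified.

## APPENDIX

## A Auxiliary Results

### A.1 Hilbert Representation and Stability

For $0<\beta\le2$, there is a continuous map $\phi$ from $\mathbb R$ to a separable real Hilbert space $\mathcal H$ with $\phi(0)=0$ and $\|\phi(y)-\phi(y')\|^2=|y-y'|^\beta$ (Schoenberg, 1938). Hence

$$\tfrac12S_\beta(Y\mid Z)=\mathbb E\|\phi(Y)\|^2-\mathbb E\big\|\mathbb E[\phi(Y)\mid Z]\big\|^2=\min_g\mathbb E\|\phi(Y)-g(Z)\|^2. \tag{3}$$

In particular, weak monotonicity and the d-separation equalities hold for all these exponents.

**Lemma A.1 (Stability).** *Suppose $\mathbb E|Y|^{2\beta},\mathbb E|\tilde Y|^{2\beta}\le M$ and $\mathbb P(Z\ne\tilde Z)\le\eta$. Then*

$$\Big|\sqrt{S_\beta(Y\mid Z)/2}-\sqrt{S_\beta(\tilde Y\mid\tilde Z)/2}\Big|\le\big(\mathbb E|Y-\tilde Y|^\beta\big)^{1/2}+3(M\eta)^{1/4}.$$

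*Proof.* We may assume $M,\eta>0$. Let $g(Z)=\mathbb E[\phi(Y)\mid Z]$ and $g_t=g\mathbf 1\{\|g\|\le t\}$. Jensen's inequality gives $\mathbb E\|g(Z)\|^4\le M$, so $\|g(Z)-g_t(Z)\|_{L^2}\le\sqrt M/t$. Also $\|g_t(Z)-g_t(\tilde Z)\|_{L^2}\le2t\sqrt\eta$. Use $g_t$ in (3) for $(\tilde Y,\tilde Z)$, apply the triangle inequality, and take $t=(M/\eta)^{1/4}$. The other direction is symmetric. □

### A.2 From Finite Networks to Additive Noise

A *finite network* on $G$ has i.i.d. seeds $\xi_j$, with law $\nu$ on a finite set, and states

$$Y_j=(w_j,\xi_j),\qquad w_j=\omega_j(Y_{\mathrm{Pa}(j)}).$$

The *inherited part* $w_j$ ranges over a finite set and is constant at a source. The *outputs* are real variables $Z_j=g_j(w_j)+h(\xi_j)$, with the same $h$ at every node. If different nodes need different kinds of randomness, each seed carries an independent copy of every kind, and a node ignores the copies it does not need.

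**Lemma A.2 (Lifting).** *Fix the finite sets and maps of a network. For small $\delta>0$ and every $\nu$, there is an ANM $X$ on $G$, with bounded $C^\infty$ mechanisms and i.i.d. finite-Gaussian-mixture errors, such that for every $0<\beta\le2$:*

*(i) $S_\beta(X_j\mid X_A)\to S_\beta(Z_j\mid Y_A)$ as $\delta\to0$, uniformly in $\nu$;*

*(ii) for fixed $\delta$, the scores of $X$ are continuous in $\nu$;*

*(iii) if $Y$ is faithful under a given $\nu$, then so is $X$ for all small $\delta$.*

*Proof.* Number the seed values and inherited values by integers $[\xi],[w]\in\{0,\dots,M-1\}$. Give the state $(w,\xi)$ of node $j$ the position

$$t_j(w,\xi)=\{g_j(w)+\delta M[w]\}+\{h(\xi)+\delta[\xi]\}.$$

For small $\delta$, distinct states have positions at least $\delta$ apart. Indeed, either their outputs differ by a fixed amount, or their positions differ by a nonzero integer multiple of $\delta$.

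With independent standard Gaussians $\zeta_j$, put

$$\varepsilon_j=h(\xi_j)+\delta[\xi_j]+\delta^2\zeta_j.$$

For each tuple $y$ of parent states, take the cube of half-width $\delta/4$ around its positions. On this cube set $f_j=g_j(\omega_j(y))+\delta M[\omega_j(y)]$. The cubes are separated, so $f_j$ has a smooth extension bounded uniformly in $\delta$. It does not depend on $\nu$. Define $X_j=f_j(X_{\mathrm{Pa}(j)})+\varepsilon_j$.

The event $\max_j|\zeta_j|\le1/(4\delta)$ has probability tending to one. On it, induction along a topological order gives $X_j=t_j(Y_j)+\delta^2\zeta_j$. Let $\hat Y_j$ be the state whose position is nearest to $X_j$, with a fixed tie rule, and put $\hat\zeta_j=\{X_j-t_j(\hat Y_j)\}/\delta^2$. The pair $(\hat Y_j,\hat\zeta_j)$ generates the same $\sigma$-field as $X_j$, and equals $(Y_j,\zeta_j)$ on that event.

Uniformly in $\nu$, each moment of $X_j$ stays bounded and $\mathbb E|X_j-Z_j|^\beta\to0$. Since $\zeta$ is independent of $Y$, Lemma A.1 proves (i). For (ii), couple the seeds maximally, use the same $\zeta$, and apply Lemma A.1.

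For (iii), let $j,k$ be d-connected given $A$. For some indicator function $\chi$, the score of $\chi(Y_j)$ given $Y_A$ drops strictly when $Y_k$ is added. By Lemma A.1, for small $\delta$ the score of $\chi(\hat Y_j)$ given $X_A$ drops strictly when $X_k$ is added. Thus $X_j\not\perp X_k\mid X_A$. There are finitely many such triples, and two sets are d-connected only if some pair of their elements is. □

The next lemma is a parity version of the standard active-path construction (compare Meek, 1995).

**Lemma A.3 (Faithful states).** *The states of any finite network can be made faithful by appending an independent finite network. This changes no $S_\beta(Z_j\mid Y_A)$.*

*Proof.* Let $j,k$ be d-connected given $A$, and take an active path. At each collider outside $A$, insert a detour down a shortest directed path to $A$ and back. On the resulting walk, an interior visit is a collider exactly when it lies in $A$.

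The collider visits divide the other visits into segments $0,\dots,r$. Each segment has one visit with no incoming edge of the walk. That visit draws a fresh fair bit $e_i$, which is copied along the segment. The $i$th collider inherits $e_{i-1}+e_i$ modulo 2.

Nodes in $A$ hold only these sums. Given the sums, the bit $e_0$ at $j$ is uniform, and it is determined by the bit $e_r$ at $k$. Hence $j$ and $k$ are conditionally dependent. Append an independent network of this kind for every d-connected triple. Independent components preserve each dependence and leave the output scores unchanged. □

## B Proofs of the Realization Results in Section 4

When $G$ has no v-structure, d-separation coincides with vertex separation in its skeleton, and every edge is reversed in some Markov equivalent DAG (Lauritzen, 1996; Andersson et al., 1997). Each connected component has one source. Otherwise, a shortest path between two sources would contain a collider with nonadjacent neighbors.

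### B.1 Sharing a Bit Along the Graph

Fix $j$. Call a family $\mathcal U$ of subsets of $V\setminus\{j\}$ *closed* if the following holds: whenever $A\in\mathcal U$ and $B\subseteq V\setminus\{j\}$ meets every skeleton path from $j$ to $A$, endpoints included, we have $B\in\mathcal U$.

For an admissible table $s$, such a $B$ satisfies

$$s(j\mid B)=s(j\mid A\cup B)\le s(j\mid A).$$

The equality follows by adding the elements of $A\setminus B$ one at a time. Thus every sublevel set of row $j$ is closed.

**Lemma B.1 (Bit sharing).** *Let $G$ have no v-structure and let $\mathcal U$ be closed. There is a finite network, with strings of fair bits as seeds, and a fair bit $\sigma$ held by $j$, such that:*

*(i) $Y_B$ determines $\sigma$ if $B\in\mathcal U$, and is independent of $\sigma$ for every other $B\subseteq V\setminus\{j\}$;*

*(ii) $\sigma$ is a function of $w_j$ if $\mathrm{Pa}(j)\in\mathcal U$, and is a coordinate of $\xi_j$ otherwise.*

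*Proof.* Let $W$ be the $\mathbb F_2$-vector space of tuples $(\sigma,(\varphi_A(e))_{A\in\mathcal U,e\in E})$ satisfying, for every $A\in\mathcal U$,

$$\sum_{e\ni j}\varphi_A(e)=\sigma,\qquad \sum_{e\ni v}\varphi_A(e)=0\quad(v\notin A\cup\{j\}).$$

Draw a uniform element of $W$. Node $v$ holds the vector $Y_v$ of all values on its incident edges, and $j$ also holds $\sigma$.

*Access.* Let $B\in\mathcal U$. Summing over all vertices counts each edge twice, so $\sigma=\sum_{v\in B}\sum_{e\ni v}\varphi_B(e)$.

Now let $B\notin\mathcal U$. For each $A\in\mathcal U$, closedness gives a path from $j$ to $A$ that avoids $B$. The edge indicators of these paths, together with $\sigma=1$, form an element of $W$. Translation by it preserves the uniform law, fixes $Y_B$ and flips $\sigma$. This proves (i). We use the lemma only with $\varnothing\notin\mathcal U$, which we take as part of its hypothesis. The case $B=\varnothing$ then shows that $\sigma$ is fair.

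*Network form.* The probability mass function of $Y$ is proportional to a product of vertex constraints and edge-agreement indicators. It factorizes over the skeleton, so it is globally Markov for the skeleton and hence for $G$.

Given its predecessors in a topological order, $Y_v$ therefore has its conditional law given its parents. By linearity, this law is uniform on a coset of the fixed subspace

$$K_v=\{Y_v(z):z\in W,\ Y_{\mathrm{Pa}(v)}(z)=0\}.$$

Choose a complement $C_v$ of $K_v$. The $C_v$-component of $Y_v$ is a function of the parent states; call it $w_v$. The coordinates of the $K_v$-component are fair bits independent of all predecessors. They form $\xi_v$, padded with unused bits to a common length.

If $\mathrm{Pa}(j)\in\mathcal U$, the functional $\sigma$ vanishes on $K_j$ and so depends only on $w_j$. Otherwise, the translation above shows that $\sigma$ is nonzero on $K_j$. We can then choose $C_j\subseteq\ker\sigma$ and make $\sigma$ a coordinate on $K_j$. This proves (ii). □

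### B.2 Proof of Theorem 4.1

*Proof.* **(i) implies (ii).** Rows can be rescaled by a change of units, so assume $s(j\mid\mathrm{Pa}(j))=1$ for all $j$. Put $v=s^{2/\beta}$. Let $\mathcal L$ be the affine space of tables that satisfy this normalization and the d-separation equalities. Choose $r>0$ so small that every element of the compact convex set

$$\Theta=\{\theta\in\mathcal L:\|\theta-v\|_\infty\le r\}$$

is admissible.

*A family of networks.* Fix an integer $n$. For $\theta\in\Theta$, draw one uniform $T\in[0,1)$ and form the integer table

$$N(j\mid A)=\lfloor n\theta(j\mid A)+T\rfloor.$$

These tables range over a fixed finite set, and the law of $N$ is continuous in $\theta$. Also $N(j\mid\mathrm{Pa}(j))=n$.

Each seed contains an independent copy of $N$, fair bits $e_{j,1},\dots,e_{j,n}$, and sufficiently many further fair bits. In each connected component, all nodes inherit the copy of $N$ drawn by the source.

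Given that copy, run independent instances of Lemma B.1 on the component. There is one for each node $j$ and each $1\le i\le N(j\mid\varnothing)$, with family

$$\mathcal U_{j,i}=\{A:N(j\mid A)<i\}.$$

This family is closed and excludes $\varnothing$. Call its shared bit $\sigma_{j,i}$.

For $i\le n$, the parent set is outside $\mathcal U_{j,i}$, so we may take $\sigma_{j,i}=e_{j,i}$. For $i>n$, the bit is inherited. Hence

$$Z_j=n^{-1/2}\sum_{i\le N(j\mid\varnothing)}(-1)^{\sigma_{j,i}}$$

has the form $g_j(w_j)+h(\xi_j)$, with $h(\xi_j)=n^{-1/2}\sum_{i\le n}(-1)^{e_{j,i}}$. Only the seed law depends on $\theta$.

*Approximate scores.* If $A$ meets the component of $j$, then $Y_A$ reveals $N$ and the bits $\sigma_{j,i}$ with $i>N(j\mid A)$. The remaining bits are conditionally independent and fair. If $A$ misses that component, then $Z_j$ is independent of $Y_A$ and $\theta(j\mid A)=\theta(j\mid\varnothing)$.

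In both cases, the difference of two conditional copies of $Z_j$ is a mixture of sums of $\ell$ independent signs, divided by $\sqrt n$, with $|\ell-2n\theta(j\mid A)|\le2$. The central limit theorem and bounded fourth moments give

$$S_\gamma(Z_j\mid Y_A)\longrightarrow c_\gamma\,\theta(j\mid A)^{\gamma/2}\qquad(n\to\infty), \tag{4}$$

uniformly on $\Theta$, for each $0<\gamma\le2$.

*Exact scores.* Apply Lemma A.2 to obtain ANMs $X^\theta$. Their errors are i.i.d., so all parent-conditioned scores equal one number $\Gamma_\theta>0$. Define

$$F(\theta)(j\mid A)=\{S_\beta(X^\theta_j\mid X^\theta_A)/\Gamma_\theta\}^{2/\beta}.$$

The map $F$ is continuous by Lemma A.2(ii). Its values lie in $\mathcal L$, since $X^\theta$ is Markov to $G$. By (4) and Lemma A.2(i), taking $n$ large and then $\delta$ small gives $\|F(\theta)-\theta\|_\infty\le r$ on $\Theta$.

Thus $\theta\mapsto v+\theta-F(\theta)$ maps $\Theta$ into itself. Brouwer's theorem gives a fixed point, at which $F(\theta)=v$. Multiplying every variable by $\Gamma_\theta^{-1/\beta}$ gives exactly the table $s$. Every d-connected triple has a strict drop in $s$, so the ANM is faithful and hence regular.

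The last assertion of the theorem follows from (4) and Lemma A.2(i) at the additional exponents. Take $r$ small, then $n$ large, then $\delta$ small, and note that $\Gamma_\theta\to c_\beta$.

**(ii) implies (iii)** trivially.

**(iii) implies (i).** Suppose $a\to c\leftarrow b$ is a v-structure. Some set $C$ d-separates $a$ and $b$, and necessarily $c\notin C$. Write $Ca$ for $C\cup\{a\}$, and put $u_A=\mathbb E[\phi(X_c)\mid X_A]$.

Consider the $\mathcal H$-valued functions of $X_{Ca}$, and those of $X_{Cb}$, with conditional mean zero given $X_C$. These two subspaces are orthogonal by conditional independence, as in the decomposition of Hoeffding (1948). The projections of $u_{Cab}-u_C$ onto them are $u_{Ca}-u_C$ and $u_{Cb}-u_C$. Bessel's inequality and (3) give

$$S_\beta(c\mid C)+S_\beta(c\mid Cab)\le S_\beta(c\mid Ca)+S_\beta(c\mid Cb). \tag{5}$$

Take an admissible table $s$, such as that of a faithful nondegenerate Gaussian model (Spirtes et al., 2000). Add a large constant to every entry of row $c$ that is at least $s(c\mid C)$. This preserves admissibility. It leaves the right side of (5) unchanged, because $a$ and $b$ are adjacent to $c$. The new table violates (5). □

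### B.3 Proof of Corollary 4.1

*Proof.* The given table is admissible for every DAG $G'$ equivalent to $G$. Theorem 4.1 realizes it by a regular ANM on $G'$, and dividing each variable by $\lambda_j$ makes the errors i.i.d. A unit-invariant rule gives the same answer on all these models as on the given SCM. Each edge occurs in both directions among them, so any orientation is wrong for one of them. □

## C Proofs of the Results in Section 5

### C.1 Proof of Theorem 5.1

*Proof.* **Part (i).** The vectors $X_{\mathsf A}$ and $X_{\mathsf B}$ are independent. Hence

$$u=\mathbb E[\phi(X_c)\mid X_{\mathsf A},X_{\mathsf B}]\in L^2(P_{X_{\mathsf A}})\otimes L^2(P_{X_{\mathsf B}};\mathcal H).$$

Let $P_A$ and $Q_B$ be conditional expectation given $X_A$ and $X_B$ on the two factors. By independence, conditional expectation given $X_{A\cup B}$ is $P_A\otimes Q_B$. Equation (3) yields

$$I(A,B)=2\big\langle u,\{(P_A-P_\varnothing)\otimes(Q_B-Q_\varnothing)\}u\big\rangle.$$

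Put $\psi=\{(\mathrm{Id}-P_\varnothing)\otimes(\mathrm{Id}-Q_\varnothing)\}u$ and

$$\Pi_{x,k}=P_{A_{x,k}}-P_{A_{x,k-1}},\qquad \Pi'_{y,l}=Q_{B_{y,l}}-Q_{B_{y,l-1}}.$$

The conditioning sets are nested. For each $x$, the $\Pi_{x,k}$ are therefore orthogonal projections that sum to the identity on the mean-zero subspace, and likewise for each $y$. Moreover,

$$I(\mathsf A,\mathsf B)=2\|\psi\|^2,\qquad J(k,l\mid x,y)=2\langle\psi,(\Pi_{x,k}\otimes\Pi'_{y,l})\psi\rangle.$$

If $\psi=0$, then $J=0$. Otherwise, normalizing $\psi$ and complexifying gives the form (2) on separable Hilbert spaces. Such arrays lie in $\mathcal Q_{m,d}$ (Scholz & Werner, 2008). To see this, truncate and renormalize the Schmidt expansion of $\psi$, compress the projections to its finite-dimensional supports, and apply Naimark dilation.

**Part (ii).** Fix a finite-dimensional array (2). We approximate it in three steps.

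*Gaussian representation.* Let $U,U'$ be independent standard complex Gaussian vectors in the two spaces, and put

$$\Lambda=\operatorname{Re}\langle\psi,U\otimes U'\rangle.$$

Assign the message $U$ to $a_0$ and the message $\Pi_{x,k}U$ to $a_{x,k}$. Treat $\mathsf B$ likewise, using $U'$.

Write $R_{x,k}=\sum_{i\le k}\Pi_{x,i}$ and $R'_{y,l}=\sum_{i\le l}\Pi'_{y,i}$. For $0\le k\le d$, the messages in $A_{x,k}$ generate the $\sigma$-field of $R_{x,k}U$. Orthogonal Gaussian components are independent. The conditional mean of $\Lambda$ given the messages in $A_{x,k}\cup B_{y,l}$ is therefore

$$\operatorname{Re}\big\langle(R_{x,k}\otimes R'_{y,l})\psi,\ U\otimes U'\big\rangle.$$

The coordinates of $U\otimes U'$ are orthonormal in $L^2$, and its law is invariant under multiplication by a complex phase. The variance of this conditional mean is thus

$$\tfrac12\|(R_{x,k}\otimes R'_{y,l})\psi\|^2=\tfrac12\sum_{i\le k}\sum_{i'\le l}q(i,i'\mid x,y). \tag{6}$$

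*A finite network.* Quantize every message along an increasing sequence of finite partitions that generates the Borel sets. Let $v(A,B)$ be the variance of the conditional mean of $\Lambda$ given the quantized messages in $A\cup B$. It vanishes if either set is empty. By martingale convergence, $v(A_{x,k},B_{y,l})$ tends to (6). Fix a sufficiently fine quantization.

Let $\bar\Lambda$ be the conditional mean of $\Lambda$ given all quantized messages. It takes finitely many values, so choose $\kappa>0$ with $\kappa|\bar\Lambda|\le1/2$.

The seeds of $a$ and $b$ contain the quantized messages of their own sides, and each leaf inherits its message. For every possible joint tuple of messages, the seed of $a$ also contains an independent bit with mean $1/2+\kappa\bar\Lambda$, evaluated at that tuple. Node $c$ inherits the bit $D$ indexed by the realized tuple. No leaf inherits any of these bits.

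The PASS of a $\{0,1\}$-valued variable is twice its expected conditional variance. Hence

$$S_\beta(D\mid Y_{A\cup B})=\tfrac12-2\kappa^2v(A,B).$$

With $D$ as the output of $c$, we get $I(A,B)=2\kappa^2v(A,B)$. By (6), $I(\mathsf A,\mathsf B)>0$ and $J/I(\mathsf A,\mathsf B)$ is as close to $q$ as desired.

*Additive noise.* Make the states faithful by Lemma A.3. Add to each seed a fair bit $e_j$ that is used nowhere else. Define the outputs

$$Z_c=D+\tau e_c,\qquad Z_j=\tau e_j\quad(j\ne c).$$

By Lemma A.1, the scores of $Z_c$ tend to those of $D$ as $\tau\downarrow0$. Fix a small $\tau>0$, and apply Lemma A.2 with small $\delta$. This gives the required regular ANM with i.i.d. errors. □

### C.2 Proof of Theorem 5.2

We use the main theorem of Ji et al. (2020) in the following form. From a Turing machine $\mathcal M$, one can compute $m,d$ and nonnegative rational weights $\rho$ such that

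$$\max_{q\in\mathcal Q_{m,d}}\sum_{x,y,k,l}\rho(x,y,k,l)\,q(k,l\mid x,y)$$

equals $1$ if $\mathcal M$ halts on the empty input, and is at most $1/2$ otherwise. The weights are the question probabilities of a two-player game, multiplied by its winning indicator.

*Proof.* Define

$$L=\sum_{x,y,k,l}\rho(x,y,k,l)\,J(k,l\mid x,y)-\tfrac12I(\mathsf A,\mathsf B). \tag{7}$$

If $\mathcal M$ does not halt, Theorem 5.1(i) gives $L\le0$ for every SCM on $G_{m,d}$. If it halts, Theorem 5.1(ii) gives a regular ANM with i.i.d. errors and $L>0$. For either notion of validity, the instance is thus valid exactly when $\mathcal M$ does not halt. The set of nonhalting machines is not recursively enumerable. □

### C.3 Proof of Corollary 5.1

*Proof.* Use the instance (7). If $\mathcal M$ does not halt, then $L\le0$. Condition $(1_L)$ then implies (1), and sink removal is correct.

Suppose $\mathcal M$ halts. In Appendix C.1, fix a finite network for which $L$, computed with output $D$, equals some $L_0>0$. Let $\Gamma$ be the common parent-conditioned score of the lifted ANM. For fixed $\tau$, both $\Gamma$ and $S_\beta(a\mid\{b,c\})$ tend to $\tau^\beta/2$ as $\delta\to0$, because no child uses the bits $e_j$. Taking $\tau$ and then $\delta$ small gives

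$$L>\Gamma,\qquad S_\beta(a\mid\{b,c\})>\Gamma/2.$$

Multiply $X_a$ and every variable in $\mathsf A\cup\mathsf B$ by $2^{1/\beta}$. Row $c$, and hence $L$, is unchanged. The parent-conditioned scores are now $2\Gamma$ at $a$ and on $\mathsf A\cup\mathsf B$, and $\Gamma$ at $b$ and $c$. Thus $(1_L)$ holds.

While a node of $\mathsf A\cup\mathsf B$ remains, its ordering score is $2\Gamma$. The scores of $b$ and $c$ are at most $\Gamma$, and that of $a$ is strictly below $2\Gamma$ by faithfulness. All nodes of $\mathsf A\cup\mathsf B$ are therefore removed first. On $\{a,b,c\}$, the score of $a$ exceeds $\Gamma$, so $a$ is removed next. The returned order places $a$ after its child $c$.

Hence $(1_L)$ guarantees ordering recovery exactly when $\mathcal M$ does not halt. □
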